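# The Price of Spatial Adaptivity: Sharp Constants and Their Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the penalty can be in the local oracle inequalities by which Chatterjee and Goswami define spatial adaptivity. A signal on the lattice $[n]^d$, with $N=n^d$ points, is observed in Gaussian noise of known variance $\sigma^2$. On every rectangle, the estimator must match the best polynomial of degree at most $m$, up to an additive price. Here $d$ and $m$ are fixed and $n\to\infty$.

In the batch setting, with no bound on the signal, we show that the optimal price is $(2+o(1))\sigma^2\log N$ for $d\le2$, although there are of order $N^2$ rectangles. This fails in high dimension: the constant exceeds $2$ for every $d\ge11$ and tends to $4$ as $d\to\infty$. If diagonal slices are also admitted as regions, the constant is exactly $\max\{2,4-4/d\}$ in every dimension. The batch estimator comes from a minimax argument and is not explicit.

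In the online setting, with adversarial order and signals bounded by a fixed known $B$, the optimal price over rectangles is $\big(4+\binom{m+d}{d}+o(1)\big)(\sigma^2+B^2)\log N$.

## 1. Introduction

An oracle risk bound compares an estimator with the best simple approximation to the signal, and charges a penalty for each piece of that approximation. For a single orthonormal basis the right charge is classical. It is $2\sigma^2\log N$ per coefficient (Donoho and Johnstone, 1994).

Chatterjee and Goswami (2022) proposed a stronger requirement. They call an estimator spatially adaptive if it satisfies such a bound on each of many subregions, with the loss restricted to that subregion. They obtained bounds of this kind, even online, by aggregating sleeping experts. For signals bounded by $B$, their Theorem 4.2 charges a multiple of
$$(B^2+\sigma^2\log N)(\log N)^{d+1}\tag{1.1}$$
for each rectangular constant piece. This leads to two questions.

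1. **Q1**: *What is the smallest possible charge in the batch setting?* The classical answer suggests $2\sigma^2\log N$. But there are of order $N^2$ rectangles, each with its own inequality to satisfy, which suggests $4\sigma^2\log N$.

2. **Q2**: *What is the smallest possible charge online?* In other words, how far can (1.1) be improved?

We show that the answer to Q1 depends on the dimension. The first guess is right for sequences and images, and the second becomes right as $d\to\infty$. We answer Q2, including the constant, in every dimension and for every degree.

### 1.1. Problem Setting

Let $K=[n]^d$ and $N=n^d$. We observe
$$y=\theta+\sigma\epsilon,\qquad \theta\in\mathbb R^K,\quad \epsilon\sim \mathcal N(0,I),$$
with $\sigma>0$ known. A batch estimator sees all of $y$.

In the online protocol, an adversary repeatedly names a new site $i$. The learner predicts $\hat\theta_i$ and then sees $y_i$. The order is not known in advance. It is *non-anticipating*: each site may depend on the past, but not on noise that has yet to be revealed.

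For $S\subset K$, let $\|\cdot\|_S$ and $\langle\cdot,\cdot\rangle_S$ be the Euclidean norm and inner product on $S$. Let $F_S$ be the space of restrictions to $S$ of polynomials of total degree at most $m$, and let $\Pi_S$ be the orthogonal projection onto it. Its dimension is at most $D=\binom{m+d}{d}$. A rectangle is a product of integer intervals, and $\mathcal R$ is the family of all rectangles in $K$.

Throughout, $d\ge1$ and $m\ge0$ are fixed, and $C$ denotes a constant depending only on them. Limits are taken as $n\to\infty$.

### 1.2. A Definition of the Price

The regret of $\hat\theta$ on a region $S$ is
$$\operatorname{Reg}(\hat\theta;\theta,S)=\mathbb E_\theta\|\hat\theta-\theta\|_S^2-\min_{f\in F_S}\|f-\theta\|_S^2 .$$
The *batch price* of a family $\mathcal S$ of regions is
$$\Lambda(\mathcal S)=\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R^K}\ \max_{S\in\mathcal S}\ \operatorname{Reg}(\hat\theta;\theta,S).$$
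The *online price* $\Lambda_B^{\rm on}$ is defined in the same way for $\mathcal S=\mathcal R$. The infimum is then over online rules, which may use $B$. The supremum is over $\|\theta\|_\infty\le B$ and over non-anticipating orders.

An estimator has regret at most $\Lambda$ on every member of $\mathcal S$ if and only if
$$\mathbb E_\theta\|\hat\theta-\theta\|_T^2\le\|f-\theta\|_T^2+\Lambda|P|$$
for every $T\subset K$, every partition $P$ of $T$ into members of $\mathcal S$, and every $f$ that is a polynomial of degree at most $m$ on each piece. To see this, sum over the pieces in one direction and take $P=\{S\}$ in the other. So the price is the best coefficient of $|P|$ in the inequalities of Chatterjee and Goswami.

### 1.3. Summary of Our Results

1. We prove a batch oracle bound, valid for all signals, in which the two endpoints of the longest side of a rectangle cost nothing to first order (Theorem 2.1).

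2. We deduce that $\Lambda(\mathcal R)\sim2\sigma^2\log N$ for $d\le2$. We construct examples showing that the constant exceeds $2$ for $d\ge11$. For all $d\geq 2$ it lies between $4-12/\sqrt d$ and $4-4/d$ (Theorem 4.1). We do not determine it for any $d\ge3$.

3. For rectangles together with the slices $\{x_1+\dots+x_d=t\}$, the constant is exactly $\max\{2,4-4/d\}$ (Theorem 4.3).

4. For fixed $B,\sigma>0$, we prove that $\Lambda_B^{\rm on}\sim(4+D)(\sigma^2+B^2)\log N$ (Theorem 5.1). Thus (1.1) can be lowered to $5(\sigma^2+B^2)\log N$ to first order, and no further.

### 1.4. Closely Related Works

The closest work is Chatterjee and Goswami (2022). Their procedures allow sub-Gaussian noise and run in near linear time, while we address only the statistical limit. We know of no earlier determination of a sharp constant for their notion of adaptivity.

For global loss, Leung and Barron (2006) aggregate $M$ least squares fits at a price of $4\sigma^2\log M$. This gives no control of the regret on a subregion. Cai and Low (2005) study rates over shrinking neighborhoods. Chatterjee, Goswami and Mukherjee (2024) and Zhang (2026) prove pointwise bounds for particular estimators. Guarantees on overlapping groups also appear in multi-group learning (Tosh and Hsu, 2022; Sun et al., 2026), where the results concern rates for bounded losses under random design.

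Several of our ingredients are known.

- Averaging only the experts that cover a site is the device of Freund et al. (1997). Bounding risk by information follows Yang and Barron (1999), and we use the identity of Duncan (1970); see also Guo, Shamai and Verdú (2005).
- Our batch lower bound is a constrained risk argument in the spirit of Brown and Low (1996). Its simplest case is the classical single spike argument.
- Opposing antichains that span many boxes are familiar in combinatorial geometry (Alon, Füredi and Katchalski, 1985; Kaplan et al., 2008).
- The online upper bound is a direct adaptation of defensive forecasting (Vovk, 2007; Chernov and Vovk, 2009).
- The online lower bound builds on the search adversary of Littlestone (1988) and on parametric redundancy bounds (Rissanen, 1984; Vovk, 2001). For time intervals and finitely many experts, optimal adaptive regret under mix loss was found by Adamskiy et al. (2016).

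## 2. A Sharp Simultaneous Oracle Risk Bound

For a rectangle $S$, let $\ell(S)$ be the number of points on its longest side, and put
$$\kappa(S)=\log\frac{N|S|}{\ell(S)^2}.$$
For any other set put $\kappa(S)=\log N$.

**Theorem 2.1 (Two endpoints are free).** *Let $\mathcal S$ consist of all rectangles and at most $N$ other nonempty subsets of $K$. For $n\ge C$ there is a batch estimator such that, for all $\theta\in\mathbb R^K$ and $S\in\mathcal S$,*
$$\operatorname{Reg}(\hat\theta;\theta,S)\le2\sigma^2\kappa(S)+C\sigma^2(\log N)^{3/4}\log\log N .$$

Two features of this bound deserve comment.

- There are about $N|S|$ rectangles with sides comparable to those of $S$. The division by $\ell(S)^2$ removes the choice of two endpoints from this count.
- Since $|S|\le\ell(S)^d$, we have $\kappa(S)\le\log N+(d-2)_+\log n$. Hence
$$\Lambda(\mathcal S)\le\big(\max\{2,4-4/d\}+o(1)\big)\sigma^2\log N.\tag{2.1}$$

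The proof passes to a Bayes problem and reveals the data gradually. An endpoint matters only where the local polynomial disagrees with the current estimate. So it is enough to describe the endpoint as a quantile of this disagreement, which takes $O(\log\log N)$ bits. The estimate changes as the data arrive, but a martingale identity shows that $o(\log N/\log\log N)$ such descriptions suffice.

We use two standard lemmas, proved in the Appendix. Below, $H$ denotes Shannon entropy and $I$ mutual information.

**Lemma 2.2.** *Let $K\in\mathcal S$ and let $b(\theta,S)$ be real numbers. Suppose that for every finitely supported law of $(\theta,S)$, some estimator satisfies $\mathbb E\|\hat\theta-\theta\|_S^2\le\mathbb E\,b(\theta,S)$. Then one estimator satisfies $\mathbb E_\theta\|\hat\theta-\theta\|_S^2\le b(\theta,S)$ for all $\theta$ and $S$.*

Given such a law, let $Y_t=t\theta+W_t$, where $W$ is an independent standard Brownian motion in $\mathbb R^K$. Let $(\mathcal F_t)$ be the filtration of $Y$. For a random variable $Z$, put
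$$\Delta_t^Z=\mathbb E[\theta\mid Z,\mathcal F_t]-\mathbb E[\theta\mid\mathcal F_t].$$

**Lemma 2.3.**

*(a) If $\xi$ is integer valued and $\zeta$ is real and $\mathcal G$-measurable, then $H(\xi\mid\mathcal G)\le C\log(2+\mathbb E|\xi-\zeta|)$.*

*(b) If $Z$ is a finitely valued function of $(\theta,S,Y_{[0,s]})$ and $t\ge s$, then*
$$\int_s^t\mathbb E\|\Delta_r^Z\|^2\,dr=2H(Z\mid\mathcal F_s)-2H(Z\mid\mathcal F_t).$$

**Proof of Theorem 2.1.** By scaling, take $\sigma=1$. Put $L=\log N$ and $\varepsilon=L^{-1/4}$, with $n$ large enough that $\varepsilon\le1/4$. Fix a finitely supported law of $(\theta,S)$. By Lemma 2.2, it suffices to find an estimator with average regret at most $2\mathbb E\kappa(S)+CL^{3/4}\log L$.

*Step 1: Coarse labels.* Call $S$ *long* if it is a rectangle with $\ell=\ell(S)>4(m+1)$. The *axis* of a rectangle is the first direction in which its side has length $\ell$.

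For long $S$, let $J$ be the leftmost dyadic subinterval of that side with $\ell/4<|J|\le\ell/2$. Replacing the side by $J$ gives the *core* $S^\circ$. Replacing it by $[n]$ gives the *tube*. The *label* $G$ consists of the core and the axis. If $S$ is not long, its core, tube and label are $S$ itself.

Sort rectangles into types by their axis, by whether they are long, and by the numbers $\lfloor\log_2\ell_i\rfloor$, where the $\ell_i$ are the side lengths. The remaining sets form one more type. There are at most $CL^d$ types.

If $S$ is long, the number of labels in its type is at most
$$\frac{4n}{\ell}\prod_{i\ne\text{axis}}n\ell_i=4e^{\kappa(S)}.$$
Otherwise that number is at most $CN\le Ce^{\kappa(S)}$. Therefore
$$H(G)\le\mathbb E\kappa(S)+C\log L.\tag{2.2}$$

*Step 2: Rounding the polynomial.* A polynomial $p$ of degree at most $m$ is determined on the tube by its values on the core, and $\|p\|_S\le C\|p\|_{S^\circ}$. It is enough to check this for long $S$, on each line parallel to the axis. Rescale $J$ to $(0,1]$. Since $|J|>m$, the normalized Gram matrix of $1,x,\dots,x^m$ on $J$ is positive definite. It converges to the Hilbert matrix as $|J|\to\infty$, so it is uniformly positive definite. The side of $S$ is mapped into $[-4,4]$, and both claims follow.

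Fix an orthonormal basis of $F_{S^\circ}$ for each core. Round the coordinates of $(\Pi_S\theta)|_{S^\circ}$ to the nearest integers, obtaining $\xi\in\mathbb Z^D$ (padded with zeros if necessary). Let $f$ be the polynomial with these coordinates. Then $(G,\xi)$ determines $f$ on the tube, and by orthogonality
$$\|f-\theta\|_S^2\le\|\Pi_S\theta-\theta\|_S^2+C.\tag{2.3}$$

Put $X=(S,\xi)$. The coordinates of $(\Pi_SY_\varepsilon/\varepsilon)|_{S^\circ}$ estimate those of $\xi$ with mean absolute error at most $1+\varepsilon^{-1/2}$. Lemma 2.3(a) gives $H(X\mid\mathcal F_\varepsilon)\le\log|\mathcal S|+C\log L$. Lemma 2.3(b) then gives
$$\int_\varepsilon^1\mathbb E\|\Delta_t^X\|^2\,dt\le CL.\tag{2.4}$$

*Step 3: Candidate estimators.* For $0\le t\le1$ define
$$\hat f_t(i)=\frac{\mathbb E[f(i)1_{\{i\in S\}}\mid\mathcal F_t]}{\mathbb P(i\in S\mid\mathcal F_t)},\qquad v_t=(f-\hat f_t)1_S,\qquad\phi(t)=\mathbb E\|v_t\|^2,$$
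with $0/0=0$. These vectors are bounded and continuous in $t$, because the prior is finite. By construction $\mathbb E[v_t\mid\mathcal F_t]=0$.

For $s\le t$, it follows that $\mathbb E\langle v_t,v_s-v_t\rangle=\mathbb E\langle v_t,\hat f_t-\hat f_s\rangle=0$. Hence
$$\mathbb E\|v_s-v_t\|^2=\phi(s)-\phi(t).\tag{2.5}$$
Thus $\phi$ is continuous and nonincreasing. Since $v_t$ is a function of $(X,Y_{[0,t]})$, the same centering gives
$$\begin{aligned}\rho(t)&:=\mathbb E\|\hat f_t-\theta\|_S^2-\mathbb E\|f-\theta\|_S^2\\&=\mathbb E\big[2\langle v_t,\theta-\hat f_t\rangle-\|v_t\|^2\big]=\mathbb E\big[2\langle v_t,\Delta_t^X\rangle-\|v_t\|^2\big].\end{aligned}\tag{2.6}$$

Given $Y_1$, the path $Y_{[0,1]}$ is a Brownian bridge independent of $(\theta,S)$. By Jensen's inequality and (2.3), the estimator $\mathbb E[\hat f_t\mid Y_1=y]$ has average regret at most $\rho(t)+C$. So it suffices to bound $\inf_t\rho(t)$, and we may assume that $\rho\ge0$ throughout.

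Then (2.6) and Cauchy–Schwarz give $\phi(t)\le4\mathbb E\|\Delta_t^X\|^2$. By (2.4) there is $t_0\in[\varepsilon,2\varepsilon]$ with
$$\phi(t_0)\le CL^{5/4}.\tag{2.7}$$
The coordinates of $\Pi_{S^\circ}\hat f_{t_0}$ differ from those of $\xi$ by at most $\|v_{t_0}\|$. Lemma 2.3(a) therefore yields
$$H(\xi\mid G,\mathcal F_{t_0})\le C\log L.\tag{2.8}$$

*Step 4: Describing the endpoints.* Let $k=\lceil L^{3/4}\rceil$. By continuity and (2.7), we can choose deterministic times $t_0\le t_1\le\dots\le t_k=1$ with
$$\phi(t_j)-\phi(t_{j+1})\le CL^{1/2}.$$

For each $0\le j<k$ we define a trimmed set $S_j\subset S$. If $S$ is not long, put $S_j=S$. Otherwise, write $[a,b]$ for its side along the axis, and write $J=[p,q]$. Let $\omega_x$ be the sum of $(f-\hat f_{t_j})^2$ over the cross-section of the tube at position $x$. Put
$$h_+=\Big\lfloor\sum_{q<x\le b}\omega_x\Big\rfloor,\qquad b'=\min\Big\{z\ge q:\sum_{q<x\le z}\omega_x\ge h_+\Big\}.$$
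Then $b'\le b$ and $\sum_{b'<x\le b}\omega_x<1$. Define $h_-$ and $a'$ symmetrically. Obtain $S_j$ from $S$ by replacing $[a,b]$ with $[a',b']$. In all cases $\|v_{t_j}\|^2_{S\setminus S_j}\le2$.

The weights $\omega_x$ are determined by $(G,\xi,Y_{[0,t_j]})$. Given these variables, $S_j$ is determined by $(h_-,h_+)$, where we set $h_\pm=0$ if $S$ is not long. Also $\mathbb Eh_\pm\le\phi(t_j)\le CL^{5/4}$. Hence
$$H(S_j\mid G,\xi,\mathcal F_{t_j})\le C\log L.\tag{2.9}$$

Let $Z_j=(G,\xi,S_0,\dots,S_j)$. For $t\in[t_j,t_{j+1}]$ put $u_t=\mathbb E[v_t\mid Z_j,\mathcal F_t]$. The vector $v_{t_j}1_{S_j}$ is measurable with respect to $(Z_j,\mathcal F_t)$. So (2.5) gives
$$\mathbb E\|v_t-u_t\|^2\le\mathbb E\|v_t-v_{t_j}1_{S_j}\|^2\le2\big(\phi(t_j)-\phi(t)\big)+4\le CL^{1/2}.\tag{2.10}$$

*Step 5: Adding up the information.* The variable $Z_j$ is a function of $(X,Y_{[0,t_j]})$. Thus $\mathbb E\langle u_t,\Delta_t^X\rangle=\mathbb E\langle u_t,\Delta_t^{Z_j}\rangle$. Also $\mathbb E\|v_t\|^2\ge\mathbb E\|u_t\|^2$. From (2.6) and (2.10), for $t\in[t_j,t_{j+1}]$,
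$$\begin{aligned}\rho(t)&\le\mathbb E\big[2\langle u_t,\Delta_t^{Z_j}\rangle-\|u_t\|^2\big]+2\mathbb E\langle v_t-u_t,\Delta_t^X\rangle\\&\le\mathbb E\|\Delta_t^{Z_j}\|^2+CL^{1/4}\big(\mathbb E\|\Delta_t^X\|^2\big)^{1/2}.\end{aligned}$$

Integrate over $[t_0,1]$. By (2.4), the second term contributes at most $CL^{3/4}$. By Lemma 2.3(b) and the chain rule, the first contributes
$$2\sum_{j<k}\big[H(Z_j\mid\mathcal F_{t_j})-H(Z_j\mid\mathcal F_{t_{j+1}})\big]\le2H(G,\xi\mid\mathcal F_{t_0})+2\sum_{j<k}H(S_j\mid G,\xi,\mathcal F_{t_j}).$$
Using (2.2), (2.8) and (2.9), we obtain
$$(1-t_0)\inf_t\rho(t)\le2\mathbb E\kappa(S)+CL^{3/4}\log L .$$
Since $t_0\le2L^{-1/4}$ and $0\le\kappa\le2L$, dividing by $1-t_0$ only changes $C$. ∎

## 3. A General Lower Bound

An estimator that is very accurate at one signal must overlook small changes to that signal. We now quantify this when one rectangle can hide several changes at once. In this section $\sigma=1$.

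An *$(r,M,Q)$ design* is a family of disjoint nonempty *cells* $E(c,p,z)\subset K$ of equal size, indexed by $c\in[r]$, $p\in[M]$ and $z\in[Q]$. Write $U$ for their union. We require that for every $(p_1,\dots,p_r,z)$ there be a *test rectangle* $S$ with
$$S\cap U=\bigcup_{c=1}^rE(c,p_c,z).$$

**Proposition 3.1.** *Fix $r\ge1$, $a,b,\gamma\ge0$ and $\lambda>0$ with*
$$\lambda+(r-1)(\lambda-a)_+<a+b-\gamma.\tag{3.1}$$
*Consider designs with $M=n^{a+o(1)}$ and $Q=n^{b+o(1)}$. Let $g$ be the positive multiple of $1_U$ that has norm $\mu=\sqrt{2\lambda\log n}$ on each cell. Suppose that*
$$\mathbb E_g\|\hat\theta-g\|_U^2\le n^{\gamma+o(1)}.$$
*Then some test rectangle $S$ satisfies*
$$\operatorname{Reg}(\hat\theta;\,g1_{S^c},\,S)\ge(2r\lambda-o(1))\log n.$$

**Remark 3.1.** The signal $g1_{S^c}$ vanishes on $S$, so the regret here is simply the risk on $S$.

**Proof.** Choose $(p_1,\dots,p_r,z)$ uniformly, and let $S$ be its test rectangle. Under $\mathbb P$, let $y\sim\mathcal N(g1_{S^c},I)$. Under $\mathbb Q$, let $y\sim\mathcal N(g,I)$ independently of the indices. Fix $c$ and put
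$$A_c=\{\|\hat\theta-g\|_{E(c,p_c,z)}>1\}.$$
The cells are disjoint, so Markov's inequality gives $\mathbb Q(A_c)\le n^{\gamma-a-b+o(1)}$.

The event $A_c$ depends only on $(p_c,z,y)$. The likelihood ratio of this triple under $\mathbb P$ against $\mathbb Q$ is
$$\mathcal L=\mathsf L_{E(c,p_c,z)}\prod_{c'\ne c}\frac1M\sum_{p=1}^M\mathsf L_{E(c',p,z)},\qquad\mathsf L_E=\exp\big(-\langle y-g,g\rangle_E-\mu^2/2\big).$$

Under $\mathbb P$, each of the $r$ selected cells has $\log\mathsf L_E\sim\mathcal N(\mu^2/2,\mu^2)$, so $\mathsf L_E=n^{\lambda+o_{\mathbb P}(1)}$. For every other cell, $\mathsf L_E$ has conditional mean one given the indices. Each of the $r-1$ averages is therefore at most $n^{(\lambda-a)_++o_{\mathbb P}(1)}$.

Take $\nu$ strictly between the two sides of (3.1). Then
$$\mathbb P(A_c)\le\mathbb P(\mathcal L>n^\nu)+n^\nu\,\mathbb Q(A_c)\to0 .$$
Outside $A_c$ we have $\|\hat\theta\|_{E(c,p_c,z)}\ge\mu-1$. Summing over $c$ gives $\mathbb E\|\hat\theta\|_S^2\ge(1-o(1))r\mu^2$. Some test rectangle has risk at least this average. ∎

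## 4. The Price in the Batch Setting

We now combine the two general bounds. The proofs for this section and the next are in the Appendix.

### 4.1. Result for Rectangles

Let $\underline c_d$ and $\overline c_d$ be the lower and upper limits of $\Lambda(\mathcal R)/(\sigma^2\log N)$.

**Theorem 4.1 (Price of rectangles).** *For every fixed degree $m\ge0$:*

1. *If $d\in\{1,2\}$, then $\underline c_d=\overline c_d=2$.*
2. *If $d\ge11$, then $\underline c_d\ge2+2/d$.*
3. *If $d\ge2$, then $\max\{2,\,4-12/\sqrt d\}\le\underline c_d\le\overline c_d\le4-4/d$.*

The lower bounds above $2$ come from the following example.

**Proposition 4.2.** *Let $s\ge1$ and $j\ge2$ be integers with $b:=d-sj\ge j-1$. Suppose that an estimator has regret at most $\sigma^2n^{o(1)}$, uniformly over signals and rectangles. Then its regret is at least*
$$(2-o(1))\big(b+(2s-1)(j-1)\big)\sigma^2\log n$$
*on some rectangle $S$ with $|S|\asymp Nn^{-b}$, at a two-valued signal that vanishes on $S$.*

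We point out two consequences.

1. For sequences and images, adapting to all rectangles and all polynomials of a fixed degree costs the same, to first order, as adapting to single pixels and the whole domain. Those are the only regions used in the proof that $\underline c_d\ge2$.

2. Our batch lower bounds invoke the oracle inequality only on regions where the signal is constant. They therefore remain true if the approximation error is multiplied by any factor.

### 4.2. Result for Rectangles and Diagonal Slices

Let $\mathcal R^+$ consist of all rectangles and all nonempty slices $\{x\in K:x_1+\dots+x_d=t\}$.

**Theorem 4.3 (Exact constant in every dimension).** *For every fixed $d\ge1$ and $m\ge0$,*
$$\Lambda(\mathcal R^+)=\big(\max\{2,4-4/d\}+o(1)\big)\sigma^2\log N.$$

Thus (2.1) is attained in every dimension. For $d=3$ the constant is $8/3$. When $d\ge3$, the lower bound uses only two slices, and the large regret occurs on a rectangle. Requiring accuracy on those two slices forces the estimator to pay in full for $2d-2$ of the $2d$ endpoints.

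## 5. The Price in the Online Setting

**Theorem 5.1 (Exact online price).** *Fix $d\ge1$, $m\ge0$ and $B,\sigma>0$, and let $D=\binom{m+d}{d}$. Then*
$$\Lambda_B^{\rm on}=(4+D+o(1))(\sigma^2+B^2)\log N .$$
*For every $n$ we have $\Lambda_B^{\rm on}\le(\sigma^2+B^2)\big[(4+D)\log N+3D+1\big]$. The lower bound holds even for deterministic orders unknown to the learner.*

We make three observations.

1. Each of the $2d$ faces of a rectangle costs $2(\sigma^2+B^2)\log n$, and each polynomial coefficient costs $(\sigma^2+B^2)\log N$. In Theorem 2.1, two faces and all the coefficients were free.

2. For $d\le2$ and $m=0$, the ratio of the online price to the batch price tends to $\frac52(1+B^2/\sigma^2)$. A gap remains however small the fixed amplitude $B$ is.

3. Unlike Theorem 5.2 of Chatterjee and Goswami, the bound does not involve the size of the coefficients of the approximating polynomials.

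## 6. Discussion

### 6.1. Comparison with Multiscale Testing

In multiscale testing, the squared critical value for a rectangle is $2\sigma^2\log(N/|S|)$ to first order (Dümbgen and Spokoiny, 2001; Walther, 2010).

For $d=1$, Theorem 2.1 gives the same calibration. Among estimators with regret $\sigma^2n^{o(1)}$ on all intervals, it is optimal at every length $n^{1-b}$ with fixed $0<b\le1$. This follows from Proposition 3.1 with $r=M=1$ and consecutive blocks as cells.

Already in dimension three, the testing calibration is unattainable for estimation. For odd $d\ge3$, take $j=2$ and $s=(d-1)/2$ in Proposition 4.2. The resulting rectangle has $\log(N/|S|)=\log n+O(1)$, and the regret on it is at least $d-1-o(1)$ times the testing value.

### 6.2. Open Problems

1. What is the constant for rectangles alone when $d\ge3$? For $d=3$ we only know that it lies in $[2,8/3]$. We do not claim that $11$ is the first dimension in which it exceeds $2$.

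2. Can the sharp constants be attained in near linear time? Our batch estimator is not explicit, and our online rule maintains up to $3^DN^{2+D/2}$ weights.

## 7. Appendix

### 7.1. Proofs of Lemma 2.2 and Lemma 2.3

**Proof of Lemma 2.2.** Fix finitely many pairs $(\theta,S)$. Clipping an estimator to a cube containing these signals does not increase its risks, so we may restrict to bounded estimators. The vectors that dominate the risk vector of some bounded estimator form a convex, upward closed set. If $(b(\theta,S))$ were outside its closure, a separating hyperplane would give a prior that violates the hypothesis.

Consequently the sets
$$\mathcal C(\theta,S,\delta)=\{\hat\theta\in L^2(\mathbb P_0;\mathbb R^K):\mathbb E_\theta\|\hat\theta-\theta\|_S^2\le b(\theta,S)+\delta\},\qquad\delta>0,$$
have the finite intersection property. They are convex. They are norm closed by Fatou's lemma, since $\mathbb P_\theta\ll\mathbb P_0$. Hence they are weakly closed. The set $\mathcal C(0,K,1)$ is bounded, hence weakly compact. So all the sets have a common point. ∎

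**Proof of Lemma 2.3.** For (a), apply Gibbs' inequality with the probability mass function proportional to $(1+|k-\lfloor\zeta\rfloor|)^{-2}$, and then apply Jensen's inequality.

For (b), Duncan's theorem states that if $\theta$ is square integrable and independent of $W$, then
$$I(\theta;Y_{[0,t]})=\frac12\int_0^t\mathbb E\|\theta-\mathbb E[\theta\mid\mathcal F_r]\|^2\,dr .$$
Let $Y'=(Y_r-Y_s)_{s\le r\le t}$. Given $(\theta,\mathcal F_s)$, it is independent of $Z$. Thus
$$H(Z\mid\mathcal F_s)-H(Z\mid\mathcal F_t)=I(\theta;Y'\mid\mathcal F_s)-I(\theta;Y'\mid Z,\mathcal F_s).$$
The increments of $W$ after time $s$ are independent of $(\theta,Z,\mathcal F_s)$. So Duncan's theorem applies conditionally to both terms. By orthogonality, the two mean squared errors at time $r$ differ by $\mathbb E\|\Delta_r^Z\|^2$. ∎

### 7.2. Proof of Proposition 4.2

Take $\sigma=1$. The following design exists whenever $j\ge2$ and $b=d-sj\ge0$.

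Write a point of $K$ as $(x^1,\dots,x^s,z)$, with $x^k\in[n]^j$ and $z\in[n]^b$. Put $h=\lfloor n/4\rfloor$ and
$$A=\{p\in[n]^j:p_1+\dots+p_j=h\},\qquad A'=\{(n+1,\dots,n+1)-p:p\in A\}.$$
Both are antichains for the coordinatewise order, and both have size $M=\binom{h-1}{j-1}\asymp n^{j-1}$. Moreover $A\subset[1,h]^j$ and $A'\subset(n-h,n]^j$.

For $k\in[s]$ and $p\in A\cup A'$, define the rectangle
$$R_{k,p}=\big\{x^k=p,\quad x^{k'}\in(h,n-h]^j\text{ for }k'\ne k,\quad z\in[n]^b\big\}.$$
These $2sM$ rectangles are disjoint, because $p\notin(h,n-h]^j$. Our cells are their sections at fixed $z$. The index $c$ records $k$ and whether $p$ lies in $A$ or in $A'$.

Given $p^k\in A$ and $q^k\in A'$ for each $k$, and given $z$, consider
$$S=[p^1,q^1]\times\dots\times[p^s,q^s]\times\{z\},$$
where $[p,q]$ is the box with opposite corners $p$ and $q$. By the antichain property, $[p^k,q^k]$ meets $A\cup A'$ only at $p^k$ and $q^k$. It also contains $(h,n-h]^j$. So $S$ contains the $2s$ selected cells and meets no others. We have a $(2s,M,n^b)$ design, and $|S|\asymp Nn^{-b}$.

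Any multiple $g$ of $1_U$ is constant on each $R_{k,p}$. Summing the assumed regret bound over these rectangles gives
$$\mathbb E_g\|\hat\theta-g\|_U^2\le n^{j-1+o(1)}.$$
Apply Proposition 3.1 with $a=\gamma=j-1$. Condition (3.1) becomes
$$\lambda+(2s-1)(\lambda-j+1)_+<b.$$
Since $b\ge j-1$, this holds whenever $2s\lambda<b+(2s-1)(j-1)$. Letting $\lambda$ increase to this limit proves the claim. ∎

### 7.3. Proofs of Theorem 4.1 and Theorem 4.3

There are $d(n-1)+1\le N$ slices, so all the upper bounds follow from (2.1). For the lower bounds take $\sigma=1$, and take an estimator whose worst regret is within $1$ of the relevant price. That regret is $O(\log N)$.

*The constant $2$.* Singletons form a $(1,1,N)$ design with $U=K$. Apply Proposition 3.1 with $a=\gamma=0$, $b=d$ and $\lambda\uparrow d$. The price is at least $(2-o(1))\log N$, for both families.

*Rectangles in high dimension.* With $b=d-sj$ we have
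$$b+(2s-1)(j-1)=d+(s-1)(j-2)-1.$$
So Proposition 4.2 gives
$$\underline c_d\ge2+\frac{2(s-1)(j-2)-2}{d}\qquad\text{whenever }(s+1)j\le d+1 .$$
For $d\ge11$, the choice $s=j=3$ gives $\underline c_d\ge2+2/d$.

For $d\ge9$, choose $j=s+1=\lfloor\sqrt{d+1}\rfloor$. Then $(s-1)(j-2)\ge(\sqrt d-3)^2$, and so $\underline c_d\ge4-12/\sqrt d$. For $d<9$ this last bound is trivial.

*Slices.* For $d\ge3$, use the design of Section 7.2 with $s=1$, $j=d$ and $b=0$. Now $U=A\cup A'$ is the union of two slices, and $g$ is constant on each. Hence $\mathbb E_g\|\hat\theta-g\|_U^2=O(\log N)$. Apply Proposition 3.1 with $r=2$, $a=d-1$, $\gamma=0$ and $\lambda\uparrow d-1$. This gives $\Lambda(\mathcal R^+)\ge(4(d-1)-o(1))\log n$. ∎

### 7.4. Proof of Theorem 5.1: Upper Bound

Put $\tau=\sigma^2+B^2$. For each rectangle $S$, take a $B$-net of the ball of radius $B\sqrt N$ in $F_S$, with at most $(3\sqrt N)^D$ points. An expert is a pair $e=(S,f)$ with $f$ in this net. There are $M\le N^2(3\sqrt N)^D$ experts. Give each the initial weight $w_e=1/M$.

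When site $i$ is named, let $w=\sum_ew_e$. For $p,x\in[-B,B]$ define
$$a_e(p)=1_{\{i\in S\}}\frac{f(i)-p}{\tau},\qquad\Phi(p,x)=\sum_ew_e\exp\Big(a_e(p)(x-p)-\frac{a_e(p)^2B^2}2\Big).$$
Hoeffding's lemma, applied to the variable with values $\pm B$ and mean $p$, gives
$$\frac{B+p}{2B}\Phi(p,B)+\frac{B-p}{2B}\Phi(p,-B)\le w.$$

So the closed sets $\{p:\Phi(p,B)\le w\}$ and $\{p:\Phi(p,-B)\le w\}$ cover $[-B,B]$. They contain $B$ and $-B$ respectively, so by connectedness they intersect. Predict the smallest point $p$ of the intersection. By convexity in $x$, we have $\Phi(p,\theta_i)\le w$.

After seeing $y_i$, multiply $w_e$ by
$$\exp\big(a_e(p)(y_i-p)-a_e(p)^2\tau/2\big).$$
The conditional expectation of the new total weight is $\Phi(p,\theta_i)\le w$. Hence every final weight satisfies $\mathbb E\log w_e\le\log\mathbb Ew_e\le0$.

The logarithm of the multiplier has conditional expectation
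$$\frac{1_{\{i\in S\}}}{2\tau}\big[(p-\theta_i)^2-(f(i)-\theta_i)^2\big].$$
Summing over the rounds gives
$$\mathbb E\|\hat\theta-\theta\|_S^2\le\|f-\theta\|_S^2+2\tau\log M.$$
Since $\|\Pi_S\theta\|_S\le B\sqrt N$, some $f$ in the net satisfies $\|f-\theta\|_S^2\le\|\Pi_S\theta-\theta\|_S^2+B^2$. The stated bound follows, using $2\log3<3$. ∎

### 7.5. Proof of Theorem 5.1: Lower Bound

Fix $\varepsilon\in(0,1/6)$ and put $V=(1-\varepsilon)(\sigma^2+B^2)$. Consider a rule whose worst regret over deterministic orders is $\Lambda$. We may assume that $\Lambda\le(4+D)(\sigma^2+B^2)\log N$. By Jensen's inequality we may also assume that the rule is not randomized.

*Step 1: A family with small Fisher information.* Choose $0<B_0<B$ with $\sigma^2+B_0^2>V$. For $t$ near zero, let $\vartheta=t\sigma^2\pm B_0$, with probabilities proportional to $e^{\pm tB_0}$. Then $|\vartheta|\le B$. After $\mathcal N(0,\sigma^2)$ noise is added, its law has density $e^{ty-\psi(t)}$ relative to the law at $t=0$, where
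$$\psi(t)=\sigma^2t^2/2+\log\cosh(B_0t).$$

Parametrize this family by its mean $u=\psi'(t)$. Write $Q_u$ for the law of $\vartheta$ and $P_u$ for the law of the noisy observation. Since $\psi''(0)>V$, the convex conjugate of $\psi$ has second derivative at most $1/V$ near zero. Its Bregman divergence is the Kullback–Leibler divergence of the family. So there is $c>0$ such that $Q_u$ is supported in $[-B,B]$ for $|u|\le 2c$, and
$$\mathrm{KL}(P_u\|P_{u'})\le\frac{(u-u')^2}{2V}\qquad\text{for }|u|,|u'|\le2c.\tag{7.1}$$

*Step 2: A random instance.* Let $\eta=1/\log N$, let $\beta$ be uniform on $[-1,1]^D$, and put
$$f(x)=c+\eta\sum_{|\alpha|\le m}\beta_\alpha(x/n)^\alpha .$$
Then $|f-c|\le D\eta\le c$ for large $n$.

Let $M$ be a large integer, fixed before $n\to\infty$, and put $w=\lfloor2(1-\varepsilon)Vc^{-2}\log M\rfloor$. A *block* is a run of $w$ consecutive sites on a line. A *window* of depth $0$ is empty. A window of depth $k$ is a succession of $M$ pairs, each consisting of a window of depth $k-1$ followed by a block. Its length is $w(M+\dots+M^k)$. Let $k$ be the largest depth for which this length is at most $n/4$. Then $k\log M=\log n+O(1)$.

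For each of the $2d$ faces of $K$, place a window of depth $k$ on the perpendicular line through the central site. It starts at the face and points inward. These windows are disjoint, and they avoid $K_0=(n/4,3n/4]^d$.

Process each window in $k$ *stages*. In a stage, draw $J$ uniformly from $[M]$, independently of everything drawn before. Reveal blocks $1,\dots,J$ in order, and then pass to the $J$th subwindow.

The final empty window marks a cut on its line. Let $S\supset K_0$ be the rectangle bounded by the $2d$ cuts. In every stage, blocks $1,\dots,J-1$ lie outside $S$ and block $J$ lies inside $S$. After all $2dk$ stages, reveal $K_0$ and then the remaining sites, each in lexicographic order.

Put $u=f1_S$. Given $\beta$ and all the indices $J$, draw $\theta_i\sim Q_{u_i}$ independently. Conditionally on these variables, $\theta_i$ has mean $u_i$ and is independent of $\hat\theta_i$. So for any rectangle $R$ determined by the indices,
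$$\mathbb E\|\hat\theta-\theta\|_R^2-\mathbb E\|u-\theta\|_R^2=\mathbb E\|\hat\theta-u\|_R^2.$$
This is at most $\Lambda$ if $u|_R\in F_R$. The complement of $S$ is a union of at most $2d$ rectangles, and $u$ vanishes on it. Therefore
$$\mathbb E\|\hat\theta-f\|_S^2\le\Lambda,\qquad\mathbb E\|\hat\theta\|_{S^c}^2\le2d\Lambda.\tag{7.2}$$

*Step 3: The cost of the faces.* Fix a stage, and condition on $\beta$ and on everything in the earlier stages. Let $A_j$ be the event that the predictions on block $j$ have norm greater than $1$. Let $q_j$ be its probability in the experiment where all $M$ blocks are shown, with independent observations from $P_0$.

Given $J>j$, the first $j$ blocks follow this same law. So the conditional expectation $\omega$ of the contribution of this stage to $\|\hat\theta\|_{S^c}^2$ satisfies
$$\omega\ge\sum_jq_j(1-j/M)\ge\varepsilon\sum_{j\le(1-\varepsilon)M}q_j .$$

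Given $J=j$, the likelihood ratio of the first $j$ blocks against that experiment is
$$\mathcal L_j=\prod_{i\in\text{block }j}\frac{dP_{f(i)}}{dP_0}(y_i).$$
By (7.1), $\log\mathcal L_j$ has conditional mean at most $(1-\varepsilon)\log M+o(1)$. Its summands are affine in the $y_i$ with bounded slopes, so its variance is at most $C'\log M$. Here and below $C'$ is independent of $M$ and $n$. By Chebyshev's inequality, for $M$ large and then $n$ large, $\mathcal L_j\le M^{1-\varepsilon/2}$ with conditional probability at least $1-\varepsilon$.

Also $J>(1-\varepsilon)M$ has probability at most $2\varepsilon$ once $M\ge1/\varepsilon$. Hence the conditional probability of $A_J$ is at most
$$3\varepsilon+\frac1M\sum_{j\le(1-\varepsilon)M}M^{1-\varepsilon/2}q_j\le3\varepsilon+\frac{M^{-\varepsilon/2}\,\omega}{\varepsilon}.$$

By (7.2), the average of $\mathbb E\omega$ over the stages is at most $\Lambda/k\le C'\log M$. So for large $M$, the average of $\mathbb P(A_J)$ over the stages is at most $4\varepsilon$. Outside $A_J$, again for large $M$ and $n$, block $J$ contributes at least
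$$\big(\sqrt w\,(c-D\eta)-1\big)^2\ge2(1-2\varepsilon)V\log M$$
to $\|\hat\theta-f\|_S^2$. Summing over the $2dk$ stages gives
$$\mathbb E\|\hat\theta-f\|_{S\setminus K_0}^2\ge4(1-6\varepsilon)V\log N-O(1).\tag{7.3}$$

*Step 4: The cost of the polynomial.* Let $\mathcal H$ consist of all the indices and all the observations from the stages. The indices are independent of $\beta$, and only $O(\log N)$ of these observations lie in $S$. Comparing them with $P_c$ in (7.1) gives
$$I(\beta;\mathcal H)=O(\eta^2\log N)=o(1).$$

The normalized Gram matrix of the monomials $(x/n)^\alpha$ on $K_0$ has a positive definite limit. Least squares on $y_{K_0}$ therefore estimates $\beta$ with mean squared error $O(1/(N\eta^2))$. Since Gaussian laws maximize differential entropy for a given second moment,
$$I(\beta;y_{K_0})\ge\frac D2\log(N\eta^2)-O(1).$$

Let $\tilde\theta_i$ be $\hat\theta_i$ clipped to $[-2c,2c]$. Given $\mathcal H$, the successive predictions $P_{\tilde\theta_i}$ define a law for $y_{K_0}$ that does not depend on $\beta$. The average divergence from the true law to any such law is at least $I(\beta;y_{K_0}\mid\mathcal H)$. By (7.1) and the chain rule,
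$$\begin{aligned}\mathbb E\|\hat\theta-f\|_{K_0}^2&\ge2V\sum_{i\in K_0}\mathbb E\,\mathrm{KL}(P_{f(i)}\|P_{\tilde\theta_i})\ge2V\,I(\beta;y_{K_0}\mid\mathcal H)\\&\ge2V\big[I(\beta;y_{K_0})-I(\beta;\mathcal H)\big]\ge DV\log N-O(\log\log N).\end{aligned}$$

Adding (7.3) and using (7.2), we get
$$\Lambda\ge(1-6\varepsilon)(4+D)V\log N-o(\log N).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎
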